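# A SHORT PROOF OF THE TURNPIKE THEOREM AND OF ITS STABILITY FOR THE ROBINSON-SOLOW-SRINIVASAN MODEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider the Robinson-Solow-Srinivasan model with a concave utility function, and assume that its good programs converge to the golden-rule stock. Zaslavski proved that, under bounds on the initial and target stocks, a program which is nearly optimal on all subintervals of a suitable fixed length stays close to the golden-rule stock, except near the ends of its time interval. He also showed that this survives small perturbations of the objective function. His argument rests on an earlier turnpike theorem of Khan and Zaslavski. We prove all these results directly from the definition of the model. The main tool is an explicit correction of the golden-rule prices by a multiple of the distance to the golden-rule stock.

**AMS (MOS) Subject Classification.** 49J99, 91B62.

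## 1. INTRODUCTION

A turnpike theorem says that good solutions of a long optimization problem remain near a stationary state for most of the time. In the theory of economic growth such theorems are traditionally proved by measuring value losses at suitable prices [2, 7, 8]. Khan and Mitra [5] applied this method to the model of Robinson, Solow and Srinivasan, which has since been the subject of the monographs [12, 13]. Khan and Zaslavski [6] obtained a turnpike theorem for approximate solutions on finite intervals. Zaslavski [11] extended it to programs which are nearly optimal only locally, and deduced its stability. The purpose of this paper is to give a short, self-contained proof of the results of [11].

We use the notation of [11]. For $x,y\in R^n$, the inner product is $xy$, the Euclidean norm is $\|x\|$, and $x\le y$ is understood coordinatewise. The nonnegative orthant is $R^n_+$, the unit vectors are $e(1),\dots,e(n)$, and $e$ is their sum. Time is integer-valued.

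The data of the model are two vectors $a,b\in R^n$ with positive coordinates, a depreciation rate $d\in(0,1)$, and a utility function $w:[0,\infty)\to R$ which is continuous, strictly increasing, concave and differentiable. Put $c_i=b_i/(1+da_i)$. It is assumed that there is an index $\sigma$ with

$$c_\sigma>c_i\quad\text{for all } i\ne\sigma. \tag{1.1}$$

We call $(x,y,x')$ a *step* if

$$0\le y\le x,\qquad v:=x'-(1-d)x\ge0,\qquad av+ey\le1. \tag{1.2}$$

Here $x$ and $x'$ are consecutive stocks of machines, $v$ is the investment, and $y$ lists the machines used to produce the consumption $by$. The last inequality is the labor constraint. A *program on* $[T_1,T_2]$ is a pair $(\{x(t)\}_{t=T_1}^{T_2},\{y(t)\}_{t=T_1}^{T_2-1})$ such that every $(x(t),y(t),x(t+1))$ is a step. Programs on $[0,\infty)$ are defined in the same way. Set

$$\widehat x=(1+da_\sigma)^{-1}e(\sigma),\qquad \xi=1-d-a_\sigma^{-1}.$$

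The vector $\widehat x$ is the *golden-rule stock*. Note that $(\widehat x,\widehat x,\widehat x)$ is a step, $b\widehat x=c_\sigma$, and $\xi<1$.

A program on $[0,\infty)$ is *good* if the sums $\sum_{t=0}^T(w(by(t))-w(c_\sigma))$, $T\ge0$, are bounded from below. The hypothesis of the theorems in [11] is the following.

**(A)** Every good program satisfies $\lim_{t\to\infty}(x(t),y(t))=(\widehat x,\widehat x)$.

By [9], (A) holds if $w$ is strictly concave or if $\xi\ne-1$. We shall not need this fact.

For $z_0,z_1\in R^n_+$ and a natural number $m$, let $U_m(z_0,z_1)$ be the supremum of $\sum_{t=0}^{m-1}w(by(t))$ over all programs on $[0,m]$ with $x(0)=z_0$ and $x(m)\ge z_1$, where $\sup\emptyset=-\infty$. This is $U(z_0,z_1,0,m)$ in [11]. The value of the problem with a free right endpoint, denoted there by $U(z_0,m)$, is $U_m(z_0,0)$.

In [11] the theorem with a terminal constraint is derived from the main theorem of [6], which is quoted without proof. Two more sections then treat the free endpoint. Here the theorem of [6] is a consequence rather than an ingredient, and the free endpoint is the special case $z_1=0$. No result from the literature is used in the proofs.

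The difficulty is that the usual value loss can vanish away from $\widehat x$. However, when it vanishes, the stock moves by the rule $x'-\widehat x=\xi(x-\widehat x)$. We therefore add to the value of the stock a small multiple of $\|x-\widehat x\|$, with the sign of $1-|\xi|$. The corrected loss is still nonnegative, and under (A) its sum over two periods is positive away from the golden rule. An upper bound for the total loss, obtained from one explicit program, then gives the theorem.

Several of the ideas are borrowed. The prices, the decomposition (3.2) of the value loss and the parameter $\xi$ come from Khan and Mitra [5]. The passage from a positive loss to the turnpike property follows the strict dissipativity method of control theory; see [1] and [3, Section 3.1]. The closest precedent known to us for the correction term is the work of Grüne and Guglielmi [4] on linear-quadratic problems, where strict dissipativity is obtained when no unobservable eigenvalue lies on the unit circle. Working backwards from the right endpoint, and the perturbation argument of Section 6, are taken from [11]. To our knowledge, the corrected loss (3.3) has not been used before for this model.

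Section 2 contains the statements. Five lemmas are proved in Section 3, and the main theorem in Section 4. Its two consequences are derived in Section 5, and stability is treated in Section 6.

## 2. MAIN RESULTS

We say that a program on $[0,T]$ has *property* $P(\epsilon,L,\gamma)$ if there are integers $\tau_1\in[0,L]$ and $\tau_2\in[T-L,T]$ such that

$$\|x(t)-\widehat x\|,\ \|y(t)-\widehat x\|\le\epsilon\quad(\tau_1\le t<\tau_2),\qquad \|x(\tau_2)-\widehat x\|\le\epsilon,$$

and such that $\tau_1=0$ if $\|x(0)-\widehat x\|\le\gamma$.

The first two statements are Theorems 2.1 and 2.2 of [11].

**Theorem 2.1.** *Assume (A). Given $M,\epsilon>0$ and $\Gamma\in(0,1)$, there are a natural number $L$ and $\gamma>0$ for which the following holds. Let $T>2L$, and let $z_1\in R^n_+$ satisfy $az_1\le\Gamma d^{-1}$. Suppose that a program on $[0,T]$ satisfies $x(0)\le Me$, $x(T)\ge z_1$,*

$$\sum_{t=\tau}^{\tau+L-1}w(by(t))\ge U_L(x(\tau),x(\tau+L))-\gamma,\qquad \tau=0,\dots,T-L, \tag{2.1}$$

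*and*

$$\sum_{t=T-L}^{T-1}w(by(t))\ge U_L(x(T-L),z_1)-\gamma. \tag{2.2}$$

*Then the program has property $P(\epsilon,L,\gamma)$.*

**Theorem 2.2.** *Assume (A). Given $M,\epsilon>0$, there are a natural number $L$ and $\gamma>0$ such that, for $T>2L$, every program on $[0,T]$ which satisfies $x(0)\le Me$, (2.1) and*

$$\sum_{t=T-L}^{T-1}w(by(t))\ge U_L(x(T-L),0)-\gamma$$

*has property $P(\epsilon,L,\gamma)$.*

The next statement is the main theorem of [6], as recorded in [11, Theorem 1.8]. For $z_1=0$ it is Theorem 2.3 of [11].

**Theorem 2.3.** *Assume (A). Given $M,\epsilon>0$ and $\Gamma\in(0,1)$, there are a natural number $L$ and $\gamma>0$ such that, for $T>2L$ and $z_1\in R^n_+$ with $az_1\le\Gamma d^{-1}$, every program on $[0,T]$ which satisfies*

$$x(0)\le Me,\qquad x(T)\ge z_1,\qquad \sum_{t=0}^{T-1}w(by(t))\ge U_T(x(0),z_1)-\gamma$$

*has property $P(\epsilon,L,\gamma)$.*

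## 3. AUXILIARY RESULTS FOR THEOREM 2.1

Subtracting a constant from $w$ does not affect Theorem 2.1, and increasing $M$ or $\Gamma$ only strengthens it. In Sections 3 and 4 we therefore assume that

$$w(c_\sigma)=0,\qquad M\ge\max_i(a_id)^{-1},\qquad da\widehat x<\Gamma<1.$$

The last condition can be met because $da\widehat x=da_\sigma/(1+da_\sigma)<1$. Note that $\widehat x\le Me$.

**Lemma 3.1** (cf. [10])**.** *If the initial stock of a program is at most $Me$, then $y(t)\le x(t)\le Me$ throughout.*

*Proof.* In a step with $x\le Me$ we have $x_i'\le(1-d)M+a_i^{-1}\le M$. □

A program on $[T_1,T_2]$ with $x(T_2)\ge z$ is called *$\gamma$-optimal with target $z$* if no program on $[T_1,T_2]$ with the same initial stock and with final stock at least $z$ improves the objective by more than $\gamma$. The objective is $\sum_t w(by(t))$ unless another one is specified.

**Lemma 3.2.** *Let a program on $[T_1,T_2]$ be $\gamma$-optimal with target $z$ for an objective of the form $\sum_t\phi_t(y(t))$, and let $T_1\le s<s'\le T_2$. Then its restriction to $[s,s']$ is $\gamma$-optimal with target $x(s')$. If $s'=T_2$, the restriction is also $\gamma$-optimal with target $z$.*

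*Proof.* Take a program $(\tilde x,\tilde y)$ on $[s,s']$ with $\tilde x(s)=x(s)$ and $\tilde x(s')\ge x(s')$, and insert it in place of the restriction. For $t\ge s'$ keep $y(t)$ and replace $x(t)$ by

$$x(t)+(1-d)^{t-s'}(\tilde x(s')-x(s')).$$

From time $s'$ on, the investments are unchanged and the stocks are no smaller. We thus get a program with initial stock $x(T_1)$ and final stock at least $z$. Hence the insertion improves the objective by at most $\gamma$. If $s'=T_2$, nothing follows the inserted piece, and the condition $\tilde x(s')\ge z$ suffices. □

Put $q_i=a_ic_i$, and define the linear value loss of a step by

$$\ell=\ell(x,y,x')=c_\sigma-by+q(x-x').$$

**Lemma 3.3.** *There is $K>0$ such that every step satisfies*

$$\|y-x\|+\|x'-\widehat x-\xi(x-\widehat x)\|\le K\ell. \tag{3.1}$$

*Proof.* Since $b_i=c_i+dq_i$ and $x-x'=dx-v$,

$$\ell=c_\sigma(1-ey-av)+\sum_{i\ne\sigma}(c_\sigma-c_i)(y_i+a_iv_i)+dq(x-y). \tag{3.2}$$

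By (1.1) and (1.2), this is a combination with fixed positive coefficients of the nonnegative numbers

$$1-ey-av,\qquad y_i,\ v_i\quad(i\ne\sigma),\qquad x_i-y_i\quad(1\le i\le n).$$

So each of these numbers is $O(\ell)$, with a constant depending only on $a,b,d$. This bounds $\|y-x\|$. It also shows that $x_i$ and $x_i'=(1-d)x_i+v_i$ are $O(\ell)$ for $i\ne\sigma$. For the remaining coordinate, the identity $a_\sigma(1-\xi)\widehat x_\sigma=1$ gives

$$
\begin{aligned}
a_\sigma\big[x'_\sigma-\widehat x_\sigma-\xi(x_\sigma-\widehat x_\sigma)\big]&=x_\sigma+a_\sigma v_\sigma-1\\
&=(x_\sigma-y_\sigma)-(1-ey-av)-\sum_{i\ne\sigma}(y_i+a_iv_i)=O(\ell).\qquad\square
\end{aligned}
$$

Since $w$ is concave and strictly increasing, $\omega:=w'(c_\sigma)$ is positive. Let $\kappa=\operatorname{sgn}(1-|\xi|)/(2K)$, where $\operatorname{sgn}0=0$. Define the corrected value of a stock and the corrected loss of a step by

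$$S(x)=\omega\big(q(x-\widehat x)+\kappa\|x-\widehat x\|\big),\qquad D(x,y,x')=S(x)-S(x')-w(by). \tag{3.3}$$

Along a program we write $D(t)=D(x(t),y(t),x(t+1))$.

**Lemma 3.4.** *Every step satisfies $D\ge0$. If (A) holds, then for each $\epsilon>0$ there is $\eta(\epsilon)>0$ such that every program on $[t,t+2]$ with*

$$x(t)\le Me,\qquad \max\{\|x(t)-\widehat x\|,\|y(t)-\widehat x\|\}\ge\epsilon \tag{3.4}$$

*satisfies $D(t)+D(t+1)\ge\eta(\epsilon)$.*

*Proof.* Consider a step, and put $r=\|x-\widehat x\|$ and $r'=\|x'-\widehat x\|$. Concavity gives $w(by)\le\omega(by-c_\sigma)$, and (3.1) gives $\big||\xi|r-r'\big|\le K\ell$. Therefore

$$\omega^{-1}D\ \ge\ \ell+\kappa(r-r')\ =\ \ell+\kappa(|\xi|r-r')+\kappa(1-|\xi|)r\ \ge\ \tfrac12\ell+\kappa(1-|\xi|)r. \tag{3.5}$$

Both terms on the right are nonnegative, so $D\ge0$.

For the second assertion we may take $t=0$. By Lemma 3.1, the programs on $[0,2]$ which satisfy (3.4) form a compact set. The function $D(0)+D(1)$ is continuous on it. It is thus enough to show that $D(0)=D(1)=0$ implies $x(0)=y(0)=\widehat x$.

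If $D(0)=D(1)=0$, then $\ell=0$ in both steps by (3.5). By (3.1),

$$y(0)=x(0),\qquad x(2)-\widehat x=\xi^2(x(0)-\widehat x).$$

If $\xi\ne-1$, then $\kappa(1-|\xi|)>0$, and (3.5) yields $x(0)=\widehat x$. If $\xi=-1$, then $x(2)=x(0)$, and so

$$w(by(0))+w(by(1))=S(x(0))-S(x(2))=0.$$

Repeating the two steps forever produces a good program of period two. By (A), $x(0)=\widehat x$. □

Let $Z=\{z\in R^n_+:az\le\Gamma d^{-1}\}$. Fix a natural number $k$ and a number $\rho$ such that

$$(1-d)^k\le1-\Gamma,\qquad 0<\rho\le\widehat x_\sigma,\qquad a\widehat x+\rho\|a\|\le\Gamma d^{-1}.$$

Then $Z$ contains every point of $R^n_+$ within distance $\rho$ of $\widehat x$. Put $B=2k|w(0)|/\rho$.

**Lemma 3.5.** *For all $x\in R^n_+$, $z\in Z$ and $m\ge2k$,*

$$U_m(x,z)\ge-B\big(\|x-\widehat x\|+\|z-\widehat x\|\big).$$

*Proof.* Start from $x$ and choose the controls $(y,v)$ as follows:

- $(0,\,d\Gamma^{-1}\widehat x)$ in the first $k$ periods;
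- $(\widehat x,\,d\widehat x)$ in the next $m-2k$ periods;
- $(0,\,d\Gamma^{-1}z)$ in the last $k$ periods.

The labor constraint holds because $\widehat x,z\in Z$ and $da\widehat x+e\widehat x=1$. After the first phase the stock is at least $\Gamma^{-1}(1-(1-d)^k)\widehat x\ge\widehat x$, and it remains at least $\widehat x$ during the second phase. In the same way, the final stock is at least $z$. So this is a program, and its total utility is $2kw(0)=-B\rho$.

Put $\theta=(\|x-\widehat x\|+\|z-\widehat x\|)/\rho$. We must show that $U_m(x,z)\ge-\theta B\rho$. If $\theta\ge1$, use the program just constructed. If $\theta=0$, use the constant program $x(t)=y(t)=\widehat x$. If $0<\theta<1$, let

$$x^*=\widehat x+\theta^{-1}(x-\widehat x),\qquad z^*=\widehat x+\theta^{-1}(z-\widehat x).$$

These points are within distance $\rho$ of $\widehat x$. They are nonnegative, because $\rho\le\widehat x_\sigma$ and $\widehat x_i=0$ for $i\ne\sigma$. In particular $z^*\in Z$.

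Take the three-phase program for $x^*,z^*$ and the constant program, and form their convex combination with weights $\theta$ and $1-\theta$. The constraints (1.2) are convex, so this is a program. It starts at $x$ and ends at a stock at least $z$. By the concavity of $w$, its total utility is at least $-\theta B\rho$. □

## 4. PROOF OF THEOREM 2.1

Put $C=B+\omega(\|q\|+|\kappa|)$. Choose first a number $\gamma$ and then an integer $j\ge k$ such that

$$0<\gamma\le\min\{1,\rho\},\qquad (1+3C)\gamma<\eta(\epsilon),\qquad j\,\eta(\gamma)>1+3CM\sqrt n. \tag{4.1}$$

Set $N=2j$ and $L=3N$. Consider a program satisfying the hypotheses of the theorem, and write $r(t)=\|x(t)-\widehat x\|$. By Lemma 3.1, $x(t)\le Me$ for all $t$.

Let $0\le s<s'\le T$ and $N\le s'-s\le L$. Put $z=x(s')$ if $s'<T$, and $z=z_1$ if $s'=T$. The interval $[s,s']$ lies in $[\tau,\tau+L]$ for $\tau=\min\{s,T-L\}$. By (2.1), (2.2) and Lemma 3.2, the restriction of the program to $[s,s']$ is $\gamma$-optimal with target $z$. *If $z\in Z$*, then (3.3) and Lemma 3.5 give

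$$
\begin{aligned}
\sum_{t=s}^{s'-1}D(t)&=S(x(s))-S(x(s'))-\sum_{t=s}^{s'-1}w(by(t))\\
&\le S(x(s))-S(x(s'))-U_{s'-s}(x(s),z)+\gamma\\
&\le\gamma+C\big(r(s)+r(s')+\|z-\widehat x\|\big).
\end{aligned}\tag{4.2}
$$

Call a time $t\in\{0,\dots,T-1\}$ a *visit* if $r(t)\le\gamma$. At a visit, $x(t)\in Z$, since $\gamma\le\rho$. We apply (4.2) twice.

*Any $N$ consecutive times in $\{0,\dots,T-1\}$ include a visit.* Otherwise, let $\{s,\dots,s+N-1\}$ be the last block without a visit, and put $s'=s+N$. Either $s'=T$ or $s'$ is a visit, so $z\in Z$ in both cases. The points $x(s)$, $x(s')$, $z$ and $\widehat x$ all lie in the cube $[0,M]^n$. Hence the right-hand side of (4.2) is at most $1+3CM\sqrt n$. The left-hand side splits into $j$ pairs of consecutive terms, and each pair contributes at least $\eta(\gamma)$ by Lemma 3.4. This contradicts (4.1).

*Between visits the program stays close to $\widehat x$.* Let $\tau_1=0$ if $r(0)\le\gamma$, and $\tau_1=N$ otherwise. Let $\tau_2=T-2N$. Fix $t$ with $\tau_1\le t\le\tau_2$. There are visits $s,s'$ with

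$$t-N<s\le t,\qquad t+N\le s'<t+2N.$$

This follows from the previous paragraph, except that for $t<N$ we take $s=0$, which is then a visit. We have $N\le s'-s\le L$ and $z=x(s')\in Z$. Since all the losses are nonnegative, (4.2) and (4.1) give

$$D(t)+D(t+1)\le\gamma+3C\gamma<\eta(\epsilon).$$

By Lemma 3.4, $\|x(t)-\widehat x\|<\epsilon$ and $\|y(t)-\widehat x\|<\epsilon$. As $\tau_1\in[0,L]$ and $\tau_2\in[T-L,T]$, the program has property $P(\epsilon,L,\gamma)$. Theorem 2.1 is proved. □

**Remark 4.1.** Assumption (A) was used only when $\xi=-1$, and only for programs of period two. If $\xi\ne-1$, then (3.1) and (3.5) bound $D$ from below by a positive multiple of $\max\{\|x-\widehat x\|,\|y-\widehat x\|\}$. In that case no compactness argument is needed, and $\eta(\epsilon)$ can be taken proportional to $\epsilon$. For fixed $M$, $\Gamma$ and $\epsilon\le1$, (4.1) then allows $\gamma$ proportional to $\epsilon$ and $L=O(1/\epsilon)$.

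## 5. PROOFS OF THEOREMS 2.2 AND 2.3

Theorem 2.2 is Theorem 2.1 with $z_1=0$ and, for instance, $\Gamma=1/2$. Indeed, the conditions $az_1\le\Gamma d^{-1}$ and $x(T)\ge z_1$ then hold automatically.

For Theorem 2.3, take $L$ and $\gamma$ from Theorem 2.1. The given program is $\gamma$-optimal on $[0,T]$ with target $z_1$. By Lemma 3.2 it satisfies (2.1) and (2.2), so Theorem 2.1 applies. □

## 6. STABILITY RESULTS

The following theorem allows both a perturbation of the utility function and slowly varying discount factors.

**Theorem 6.1.** *Assume (A). Given $M>\max_i(a_id)^{-1}$, $\epsilon>0$ and $\Gamma\in(0,1)$, there are a natural number $L$ and numbers $\tilde\gamma>0$, $\lambda>1$ for which the following holds.*

*Let $T>2L$, and let $z_1\in R^n_+$ satisfy $az_1\le\Gamma d^{-1}$. For $0\le t<T$, let functions $w_t:R^n_+\to R$ and numbers $\alpha_t\in(0,1]$ satisfy*

$$|w_t(y)-w(by)|\le\tilde\gamma\quad(0\le y\le Me),\qquad \alpha_t\alpha_s^{-1}\le\lambda\quad(|t-s|\le L).$$

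*Consider a program on $[0,T]$ with $x(0)\le Me$ and $x(T)\ge z_1$. Suppose that, for the objective $\sum_t\alpha_tw_t(y(t))$:*

*(i) for $\tau=0,\dots,T-L$, its restriction to $[\tau,\tau+L]$ is $\tilde\gamma\alpha_\tau$-optimal with target $x(\tau+L)$;*

*(ii) its restriction to $[T-L,T]$ is $\tilde\gamma\alpha_{T-L}$-optimal with target $z_1$.*

*Then the program has property $P(\epsilon,L,\tilde\gamma)$.*

*Proof.* Take $L$ and $\gamma$ from Theorem 2.1, and let $W=\max\{|w(by)|:0\le y\le Me\}$. Choose $\tilde\gamma>0$ and $\lambda>1$ so that

$$\tilde\gamma+2L\Delta\le\gamma,\qquad\text{where }\Delta=\lambda\tilde\gamma+(\lambda-1)W.$$

If $\tau\le t<\tau+L$, then $\lambda^{-1}\le\alpha_t\alpha_\tau^{-1}\le\lambda$. Hence

$$|\alpha_t\alpha_\tau^{-1}w_t(y)-w(by)|\le\Delta\qquad(0\le y\le Me).$$

By Lemma 3.1, this applies along every program on $[\tau,\tau+L]$ that starts at $x(\tau)$. For such a program, the perturbed objective divided by $\alpha_\tau$ differs from the original objective by at most $L\Delta$. So (i) and (ii) imply (2.1) and (2.2). Theorem 2.1 gives property $P(\epsilon,L,\gamma)$, which implies $P(\epsilon,L,\tilde\gamma)$ because $\tilde\gamma\le\gamma$. □

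Theorem 6.1 contains all five stability theorems of [11]. As stated, it is Theorem 6.4 there, whose terminal hypothesis is to be read with the initial stock $x(T-L)$. Taking $\alpha_t\equiv1$ gives Theorem 6.2, taking $z_1=0$ gives Theorem 6.5, and taking both gives Theorem 6.3. Finally, a program which is exactly optimal on $[0,T]$ for the perturbed objective with a free endpoint satisfies (i) and (ii) with $z_1=0$, by Lemma 3.2. This gives Theorem 6.6.
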